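\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\last}{last}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
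\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{What Omniprediction Requires:\\ A Characterization, and the Limits of Outcome Indistinguishability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An omnipredictor is a single predictor whose post-processings compete with a hypothesis class $\mC$ under every loss in a family $\mL$. The known general constructions rest on sufficient conditions, such as multicalibration and loss outcome indistinguishability (loss OI). We give necessary and sufficient conditions, for binary labels, arbitrary bounded losses and arbitrary hypothesis classes.

Computationally, omnipredictors are efficiently learnable if and only if one can efficiently detect that labels depend on features whenever some hypothesis beats every constant action under some loss. The equivalence preserves the attainable error. It follows that calibration, determinism and swap guarantees can always be added at polynomial cost. Statistically, omniprediction is characterized by a shattering dimension of the pair $(\mL,\mC)$. The dimension determines the best attainable error exactly, and gives lower and upper bounds on the sample complexity that differ by essentially a factor of $1/\eps^2$.

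Finally, we show that outcome indistinguishability cannot supply such a characterization. Assuming hardness of learning parity with noise over large fields, there is a pair $(\mL,\mC)$ with efficiently learnable omnipredictors such that \emph{no} family of tests that implies omniprediction can be efficiently fooled by a calibrated predictor. We also prove an unconditional statistical separation from multicalibration.
\end{abstract}

\section{Introduction}

Supervised learning traditionally begins with the choice of a loss function. Omniprediction \cite{omni} postpones that choice. The learner outputs one predictor $p:\X\to[0,1]$. A user with loss $\ell$ then takes the action $k_\ell(p(x))$ that would be optimal if the label were drawn from $\Ber(p(x))$. We call $p$ an $(\mL,\mC,\eps)$-omnipredictor if
\begin{equation}\label{eq:omni}
\E[\ell(\y,k_\ell(p(\x)))]\le \E[\ell(\y,c(\x))]+\eps\qquad\text{for all }\ell\in\mL,\ c\in\mC .
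\end{equation}

There are two main routes to this guarantee. For convex Lipschitz losses, multicalibration for $\mC$ suffices \cite{omni}, and it can be obtained from a weak agnostic learner for $\mC$. For general losses, Gopalan, Hu, Kim, Reingold and Wieder \cite{lossOI} introduced loss OI. It can be obtained from a weak agnostic learner for the class $\partial\mL\circ\mC$ of functions $\ell(1,c(\cdot))-\ell(0,c(\cdot))$. Both routes are instances of outcome indistinguishability (OI) \cite{oi}: fix a family of tests, and learn a predictor whose simulated labels fool them. The sample-optimal algorithms of \cite{OKK,NR} follow the same plan.

As \cite{lossOI} observe, the two routes are incomparable, and learning $\partial\mL\circ\mC$ may be much harder than learning $\mC$. This leaves two basic questions.
\begin{center}\em
For which pairs $(\mL,\mC)$ can omnipredictors be learned?\\
When they can, is there always a family of tests that does the job?
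\end{center}

\subsection{Our Contributions}

We answer both questions for binary labels in the distribution-free model. We assume only that losses are bounded. The action space is arbitrary.

\paragraph{The computational primitive.}
Efficient omniprediction is equivalent to a decision problem that we call \emph{refutation}, following \cite{Vadhan,KL}. The task is to tell a sample from Nature apart from a sample with independent labels, under the promise that some hypothesis beats every constant action under some loss. Refutation is necessary even for randomized, uncalibrated omnipredictors. It is sufficient even for deterministic, calibrated swap omnipredictors. So these guarantees, which differ as properties of a predictor, have the same computational cost up to polynomial factors.

\paragraph{The statistical dimension.}
We define a scale-sensitive dimension $d(\gamma)$ of the pair $(\mL,\mC)$. The infimum of the errors attainable from finitely many samples is exactly $\inf\{\gamma:d(\gamma)<\infty\}$. Our sample bound recovers the near-optimal rate of \cite{OKK} for losses of bounded variation. It also applies when $\partial\mL\circ\mC$ is not learnable at all.

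\paragraph{Limits of indistinguishability.}
The answer to the second question is no. Under a standard cryptographic assumption, we construct a pair for which omniprediction is easy, while every calibrated OI guarantee that implies it is hard to achieve. This covers loss OI, calibrated multiaccuracy and multicalibration for any class of tests, whether or not it is derived from $\mL$ and $\mC$.

\paragraph{Perspective.}
Indistinguishability does characterize omniprediction, provided the distinguisher sees many examples. A hybrid argument turns such a distinguisher into single-example tests, but those tests depend on the data. Our separations show that this dependence cannot be removed.

\paragraph{Structure of this manuscript.}
Section~\ref{sec:overview} gives an overview and discusses related work, and Section~\ref{sec:prelims} fixes notation. Sections~\ref{sec:comp} and~\ref{sec:stat} prove the two characterizations. Section~\ref{sec:sep} proves the separations. Appendix~\ref{app} contains two deferred arguments.

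\section{Technical Overview}\label{sec:overview}

Let $H_\ell(v)$ be the least expected loss of an action when the label is drawn from $\Ber(v)$. The \emph{advantage} of a distribution $\mD$ is the amount by which hypotheses beat constant actions:
\begin{equation}\label{eq:adv}
\adv(\mD)=\sup_{\ell\in\mL,\,c\in\mC}\Big(H_\ell(\E[\y])-\E[\ell(\y,c(\x))]\Big).
\end{equation}

\subsection{Omniprediction from refutation, and back}

\begin{result}[Informal]
For every $(\mL,\mC)$ and $\gamma\ge0$, omnipredictors with error arbitrarily close to $\gamma$ are efficiently learnable if and only if distributions whose advantage noticeably exceeds $\gamma$ can be efficiently distinguished from those with independent labels.
\end{result}

If the advantage exceeds the error of an omnipredictor, then that predictor beats constant actions under some loss. We do not know which loss, and $\mL$ may be too large to search. But the slope of the optimal action is monotone in the prediction for every loss. Hence some threshold of the predictor correlates with the label, and this is easy to check. Conversely, a calibrated predictor is an omnipredictor once most of its level sets have small advantage. A refuter lets us split any other level set in a way that reduces the squared error. Neither reduction evaluates a loss or a hypothesis.

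\subsection{A dimension for omniprediction}

Loss OI asks that a certain linear function of the residual $y-v$ have expectation near zero. Omniprediction needs only an inequality of the form
\begin{equation}\label{eq:dominate}
H_\ell(v)-\ell(y,c(x))\le\gamma+s\cdot(y-v)\qquad\text{for both }y\in\zo ,
\end{equation}
where the \emph{stake} $s=s(x,v)$ is a test that our predictor fools. Loss OI uses $s=-\partial\ell(c(x))$, but a whole interval of stakes satisfies \eqref{eq:dominate}. Recording whether a given $s$ is too small, too large or acceptable defines a \emph{partial} Boolean concept. Our dimension is essentially the VC dimension of these partial concepts.

\begin{result}[Informal]
Let $\Dim=\sup_{\eps\le\eta\le1}\eta\, d(\gamma+\eta)$. Error $\gamma$ requires $\Dim/2-O(1/\eps)$ samples, and $\widetilde O((\Dim+1)/\eps^2)$ samples suffice for error $\gamma+O(\eps)$.
\end{result}

For the upper bound, we use a first sample to build finitely many stake functions, one of which satisfies \eqref{eq:dominate} on most of the population. We use a second sample to fool all of them. Chaining across scales gives the weight $\eta$ in the definition of $\Dim$.

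\subsection{No fixed family of tests suffices}

\begin{result}[Informal]
Assume that learning parity with noise (LPN) over large fields is hard. Some pair $(\mL,\mC)$ has efficiently learnable omnipredictors, yet no family of tests that implies omniprediction for it can be efficiently fooled by a calibrated predictor.
\end{result}

Each hypothesis in the construction is useful on a hidden set of inliers and very costly elsewhere. It is therefore a serious competitor only when nearly all points are inliers, and in that case Gaussian elimination finds its key. A test, however, is linear in the residual. If it detects a signal on the inliers, it still detects that signal after we mix in outliers with random labels. The mixture is an instance of LPN.

\subsection{Related Work and Discussion}

Gopalan, Kim and Reingold \cite{swap} characterize \emph{swap} omnipredictors for convex losses by swap multicalibration, and ask about the standard notion. Casacuberta et al.\ \cite{sep} show that an omnipredictor need not be even accurate in expectation, whereas loss OI forces a form of calibrated multiaccuracy. These are results about individual predictors. The authors of \cite{sep} suggest that the loss OI route might therefore sacrifice efficiency, and Section~\ref{sec:sep} confirms this in a strong form. Gibbs and Tibshirani \cite{GT} prove a polynomial gap between the sample complexities of omniprediction and calibrated multiaccuracy. Casacuberta et al.\ \cite{imitate} prove that learning multiaccurate predictors is equivalent to agnostic learning. The sample complexity of multiaccuracy is characterized in \cite{HPR}. We know of no earlier necessary and sufficient condition for learning omnipredictors for general $(\mL,\mC)$.

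Our proofs build on several known ideas. Vadhan \cite{Vadhan} and Kothari and Livni \cite{KL} related learning to refutation for classification, and we use their hybrid argument. Splitting and merging level sets comes from \cite{MM}, as used in \cite{omni,GHKRS}. The role of thresholds in comparing losses appears in \cite{KLST,OKK}. Partial concepts were studied by Long \cite{Long} and by Alon, Hanneke, Holzman and Moran \cite{AHHM}. We use the compression scheme and the lower bound of \cite{AHHM}. Partial concepts have been applied to covers of real-valued classes in \cite{AK,AMMSW}, and covers built from a first sample appear in \cite{HKLM}.

The restriction to binary labels matters, since our lower bounds rely on monotonicity in the prediction. Multiclass omniprediction is known to behave differently \cite{HTY,multi}, and we leave its characterization open.

\section{Preliminaries}\label{sec:prelims}

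Let $\mD$ be a distribution on $\X\times\zo$. We take $\X$ countable to avoid measurability issues. Let $\mD_0$ have the same two marginals as $\mD$, with $\x$ and $\y$ independent.

\paragraph{Losses:}
A loss assigns a value $\ell(y,t)\in[0,1]$ to each label $y$ and action $t$. Hypotheses map $\X$ to actions. Put $\ell(v,t)=v\ell(1,t)+(1-v)\ell(0,t)$ and $\partial\ell(t)=\ell(1,t)-\ell(0,t)$. We assume that $\ell(v,\cdot)$ attains its minimum, fix a minimizer $k_\ell(v)$, and define
\[
H_\ell(v)=\ell(v,k_\ell(v)),\qquad w_\ell(v)=\partial\ell(k_\ell(v)).
\]
The function $H_\ell$ is concave and $1$-Lipschitz. The function $w_\ell:[0,1]\to[-1,1]$ is a supergradient of $H_\ell$, so it is nonincreasing. For all $u,v\in[0,1]$,
\begin{equation}\label{eq:basic}
\ell(y,k_\ell(v))=H_\ell(v)+w_\ell(v)(y-v)\ \ge\ H_\ell(u)+w_\ell(v)(y-u).
\end{equation}

\paragraph{Predictors:}
Predictors may be randomized unless we say otherwise. We write $\p=p(\x)$, and expectations include the predictor's coins. A \emph{$\rho$-omniprediction learner} takes samples from an arbitrary $\mD$ and, with probability at least $2/3$, outputs an $(\mL,\mC,\rho)$-omnipredictor. Let $m(\rho)$ be the least sample size of such a learner. The calibration error of $p$ is $\ECE(p)=\E|\E[\y\mid\p]-\p|$. A predictor with finite range is a \emph{swap omnipredictor} with error $\rho$ \cite{swap} if
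\[
\sum_v\Pr[\p=v]\sup_{\ell\in\mL,\,c\in\mC}\E\big[\ell(\y,k_\ell(v))-\ell(\y,c(\x))\mid\p=v\big]\le\rho .
\]
This implies \eqref{eq:omni} with error $\rho$.

\paragraph{Outcome indistinguishability:}
Let $\mA$ be a family of tests $a:\X\times[0,1]\to[-1,1]$. We say that $p$ is $(\mA,\alpha)$-OI if $|\E[a(\x,\p)(\y-\p)]|\le\alpha$ for all $a\in\mA$. This is sample-access OI \cite{oi}, where a distinguisher $A(x,y,v)\in[0,1]$ corresponds to $a(x,v)=A(x,1,v)-A(x,0,v)$. Calibration uses all tests $w(v)$. Multiaccuracy and multicalibration \cite{HKRR} for a class $\mT$ use the tests $t(x)$ and $w(v)t(x)$ with $t\in\mT$. Loss OI uses $\partial\ell(c(x))-w_\ell(v)$, up to normalization.

\begin{lemma}\label{lem:thr}
Let $\p\in[0,1]$ and $\z$ be bounded random variables, and let $w:[0,1]\to[-B,B]$ be monotone. Then
\[
|\E[w(\p)\z]|\le3B\sup_{\theta\in[0,1]}\big|\E[\ind{\p\ge\theta}\z]\big|.
\]
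\end{lemma}
\begin{proof}
We may assume $w$ is nondecreasing. Then $w(v)=w(0)+\int_{w(0)}^{w(1)}\ind{w(v)>s}\,ds$. The constant $1$ and each indicator in the integral are pointwise limits of functions $\ind{v\ge\theta}$.
\end{proof}

\section{Omniprediction is equivalent to refutation}\label{sec:comp}

\begin{definition}
A \emph{$\rho$-refuter} is a randomized algorithm $R$ that takes $m$ examples and outputs a bit, such that
\[
\Pr[R(\mD^m)=1]-\Pr[R(\mD_0^m)=1]\ge1/3\qquad\text{whenever }\adv(\mD)>\rho .
\]
A \emph{$(\rho,\sigma)$-weak learner} takes examples from $\mD$ and outputs a list of functions $f:\X\to\zo$. Whenever $\adv(\mD)>\rho$, with probability at least $2/3$ some $f$ in the list has $|\Cov(f(\x),\y)|\ge\sigma$.
\end{definition}

Consider a sequence of pairs $(\mL_n,\mC_n)$ over domains $\X_n\subseteq\zo^{\poly(n)}$. An algorithm is \emph{efficient} if it takes $n$ and $\eps$ as input and runs in time $\poly(n,1/\eps)$. Functions are output as circuits.

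\begin{theorem}\label{thm:comp}
For every such sequence and every $\gamma\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is an efficient $(\gamma+\eps)$-omniprediction learner.
\item[(b)] There is an efficient $(\gamma+\eps)$-refuter.
\item[(c)] There is an efficient $(\gamma+\eps,\sigma)$-weak learner with $\sigma=1/\poly(n,1/\eps)$.
\item[(d)] There is an efficient learner for deterministic swap omnipredictors with error $\gamma+\eps$ and $\ECE\le\eps$.
\end{enumerate}
\end{theorem}

Clearly (d) implies (a). The next three lemmas close the cycle, after rescaling $\eps$.

\subsection{From omnipredictors to weak learners}

\begin{lemma}\label{lem:ab}
A $\rho$-omniprediction learner yields a $(\rho+\eps)$-refuter that calls it once and uses $O(1/\eps^2)$ further examples.
\end{lemma}
\begin{proof}
Run the learner to get $p$, and let $Q=\sup_\theta|\Cov(\ind{\p\ge\theta},\y)|$. By uniform convergence for thresholds, $O(1/\eps^2)$ fresh examples estimate $Q$ within $\eps/8$ with probability $0.9$. Output $1$ if the estimate exceeds $\eps/6$. Under $\mD_0$ we have $Q=0$, so we output $1$ with probability at most $0.1$.

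Now suppose $\adv(\mD)>\rho+\eps$, with witness $(\ell,c)$, and let $u=\E[\y]$. If the learner succeeds, then \eqref{eq:basic} and Lemma~\ref{lem:thr} give
\[
H_\ell(u)-\eps>\E[\ell(\y,k_\ell(\p))]\ge H_\ell(u)+\E[w_\ell(\p)(\y-u)]\ge H_\ell(u)-3Q .
\]
So $Q>\eps/3$, and we output $1$ with probability at least $\frac23\cdot0.9=0.6$.
\end{proof}

\begin{lemma}\label{lem:bc}
A $\rho$-refuter $R$ on $m$ examples yields a $(\rho,\frac1{12m})$-weak learner that uses $O(m^2)$ examples. Each function in its list is evaluated by two calls to $R$.
\end{lemma}
\begin{proof}
We can simulate an example from $\mD_0$ using two from $\mD$. Choose $i\in[m]$ uniformly. Let $Z$ consist of $i$, the coins of $R$, examples from $\mD$ for the positions before $i$, and examples from $\mD_0$ for the positions after $i$. Let $R_Z(x,y)$ be the output of $R$ with $(x,y)$ in position $i$, and put $f_Z(x)=R_Z(x,1)-R_Z(x,0)$. Then
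\[
\Cov(f_Z(\x),\y)=\E_\mD[R_Z]-\E_{\mD_0}[R_Z].
\]
The average of the right side over $Z$ telescopes, and is at least $1/(3m)$ when $\adv(\mD)>\rho$. The covariance is at most $1$, so it is at least $1/(6m)$ with probability at least $1/(6m)$. In that case $\ind{f_Z=1}$ or $\ind{f_Z=-1}$ has covariance at least $1/(12m)$ in absolute value. List both functions for $12m$ independent draws of $Z$.
\end{proof}

\subsection{From weak learners to swap omnipredictors}

\begin{lemma}\label{lem:cd}
Let $\rho\ge0$ and $\sigma\le1$. A $(\rho,\sigma)$-weak learner with running time $t$ yields a learner for deterministic swap omnipredictors with error $\rho+4\eps$ and $\ECE\le\eps$. Its running time is $\poly(t,1/\sigma,1/\eps)$.
\end{lemma}
\begin{proof}
Let $\delta=1/\lceil2/(\eps\sigma)\rceil$ and $M=1+1/\delta$. We maintain a deterministic predictor $p$ whose values are multiples of $\delta$, starting from $p=0$. Let $\mD^v$ be $\mD$ conditioned on $\p=v$. Call $v$ \emph{heavy} if $\Pr[\p=v]\ge\eps/M$, and \emph{bad} if it is heavy and $\adv(\mD^v)>\rho$. Write $\Phi(p)=\E[(\y-\p)^2]$. Each round has three steps, all on fresh examples.
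\begin{enumerate}
\item \emph{Split.} For each $v$, run the weak learner repeatedly on $\mD^v$ by rejection sampling. Estimate all the resulting covariances within $\sigma/4$, and let $f_v$ have the largest estimate in absolute value. Set $f_v=0$ if too few examples have $\p=v$ or the lists are empty. For every bad $v$, this gives $|\Cov_{\mD^v}(f_v(\x),\y)|\ge\sigma/2$.
\item \emph{Recalibrate.} The pairs $(p(x),f_{p(x)}(x))$ define at most $2M$ cells. Let $q'(x)$ be the mean label of the cell of $x$. Estimate it within $\delta/4$ on cells of mass at least $\delta^2/(8M)$, and round to the nearest multiple of $\delta$. This gives a predictor $p'$ that is constant on cells and has $\E[(p'-q')^2]\le(3\delta/4)^2+\delta^2/4\le\delta^2$.
\item \emph{Test.} Estimate $\Phi(p)-\Phi(p')$ within $\delta^2$. If the estimate is at most $2\delta^2$, output $p$. Otherwise replace $p$ by $p'$.
\end{enumerate}
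Each replacement lowers $\Phi$ by at least $\delta^2$, so there are at most $1+1/\delta^2$ rounds. By Chernoff and union bounds, polynomially many examples make all the above statements hold with probability $2/3$. Each round adds at most $M$ weak hypotheses and a table to the circuit for $p$.

Consider the last round. Let $q=\E[\y\mid\p]$, and let $\beta$ be the probability that $\p$ is bad. By orthogonality of conditional expectations,
\[
3\delta^2\ge\Phi(p)-\Phi(p')=\E[(q-p)^2]+\E[(q'-q)^2]-\E[(p'-q')^2].
\]
On a bad level set, $\E_{\mD^v}[(q'-q)^2]=\Cov_{\mD^v}(f_v,\y)^2/\mathrm{Var}_{\mD^v}(f_v)\ge\sigma^2$. Hence
\[
\ECE(p)^2+\beta\sigma^2\le4\delta^2\le\eps^2\sigma^2 ,
\]
so $\ECE(p)\le\eps$ and $\beta\le\eps$.

Finally let $u=\E_{\mD^v}[\y]$. By \eqref{eq:basic}, $\ell(u,k_\ell(v))\le H_\ell(u)+2|u-v|$. So for every $\ell$ and $c$,
\[
\E_{\mD^v}[\ell(\y,k_\ell(v))-\ell(\y,c(\x))]\le\adv(\mD^v)+2|u-v| .
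\]
The advantage is always at most $1$, and it exceeds $\rho$ only on bad or non-heavy values. These have total mass at most $2\eps$. Averaging over $v$ gives swap error at most $\rho+4\eps$.
\end{proof}

The algorithm of Lemma~\ref{lem:cd} sees $(\mL,\mC)$ only through the weak learner. This lets us combine unrelated learning algorithms.

\begin{corollary}
Suppose one efficient algorithm learns $\eps$-omnipredictors for each of $\poly(n)$ pairs $(\mL^i,\mC^i)$, given $i$. Then one can efficiently learn a single $\eps$-calibrated predictor that is a swap omnipredictor with error $\eps$ for all of them. If $\mL^i=\{\ell\}$ and $\partial\ell$ is efficiently computable, an ordinary agnostic learner for $\ell$ is enough.
\end{corollary}
\begin{proof}
Concatenate the lists of the weak learners, and repeat the proof of Lemma~\ref{lem:cd} with the maximum of the advantages. For the last claim, let $h$ be the agnostic learner's hypothesis and put $p=(1+\partial\ell\circ h)/2$. Then $\E[\ell(\y,h(\x))]\ge H_\ell(u)+\E[(2\p-1)(\y-u)]$ for $u=\E[\y]$, so the proof of Lemma~\ref{lem:ab} applies.
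\end{proof}

\section{A dimension that characterizes omniprediction}\label{sec:stat}

\begin{definition}\label{def:dim}
Let $\gamma\ge0$. Distinct points $x_1,\dots,x_d$ are \emph{$\gamma$-shattered} by $(\mL,\mC)$ if there are $v_i\in[0,1]$ and $s_i\in[-1,1]$ with the following property. For every $y\in\zo^d$, there are $\ell\in\mL$ and $c\in\mC$ such that
\[
H_\ell(v_i)-\ell(y_i,c(x_i))>\gamma+s_i(y_i-v_i)\qquad\text{for all }i .
\]
Let $d(\gamma)$ be the supremum of the sizes of $\gamma$-shattered sets, and let
\[
\Dim_\gamma(\eps)=\sup_{\eps\le\eta\le1}\ \eta\cdot d(\gamma+\eta).
\]
\end{definition}

\begin{theorem}\label{thm:stat}
There is an absolute constant $K$ such that for all $(\mL,\mC)$, $\gamma\ge0$ and $0<\eps\le1/2$,
\[
m(\gamma)\ge\frac{\Dim_\gamma(\eps)}2-\frac{25}\eps
\qquad\text{and}\qquad
m(\gamma+K\eps)\le\widetilde O\left(\frac{\Dim_\gamma(\eps)+1}{\eps^2}\right).
\]
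Here $\widetilde O$ hides factors polylogarithmic in its argument. In particular,
\[
\inf\{\gamma:m(\gamma)<\infty\}=\inf\{\gamma:d(\gamma)<\infty\}.
\]
\end{theorem}

We make three remarks before the proof.
\begin{itemize}
\item We always have $H_\ell(v)-\ell(y,t)\le-\partial\ell(t)(y-v)$. So in Definition~\ref{def:dim}, $-\partial\ell(c(x_i))$ is above $s_i+\gamma$ when $y_i=1$ and below $s_i-\gamma$ when $y_i=0$. Thus $d(\gamma)$ is at most the $\gamma$-fat-shattering dimension of $\partial\mL\circ\mC$.
\item Suppose actions are real, each $\partial\ell$ has variation $O(1)$, and the superlevel sets of $\mC$ have VC dimension $k$. Then each $\partial\ell\circ c$ is determined within $\eta/2$ by $O(1/\eta)$ superlevel sets and rounded values. Sauer's lemma gives $d(\eta)=\widetilde O(k/\eta)$, and we recover the rate $\widetilde O(k/\eps^2)$ of \cite{OKK}.
\item Neither bound can be improved by a power of $\eps$ in terms of $\Dim$; see Appendix~\ref{app}. The upper bound outputs a randomized predictor. The reductions of Section~\ref{sec:comp} make it deterministic with polynomially more samples.
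\end{itemize}

\subsection{The lower bound}

Take $d$ points that are $(\gamma+\eta)$-shattered. Draw independent labels $y_i\sim\Ber(v_i)$, and let $\mD$ be uniform on the examples $(x_i,y_i)$. Run a learner on $m$ examples from $\mD$. Let $p$ be its output and $U$ the set of indices it did not see. Conditioned on the sample and the learner's coins, the labels in $U$ remain independent with means $v_i$.

Let $(\ell,c)$ be the pair that Definition~\ref{def:dim} gives for $y$. For $i\in U$, apply \eqref{eq:basic} with $u=v_i$. For $i\notin U$, the learner's loss is at least $H_\ell(v_i)-1$. By Lemma~\ref{lem:thr}, the excess loss of $p$ over $c$ is greater than $\gamma+\eta-(m+W)/d$, where
\[
W=\Big|\sum_{i}s_i(y_i-v_i)\Big|+3\sup_\theta\Big|\sum_{i\in U}\Pr[p(x_i)\ge\theta]\,(y_i-v_i)\Big| .
\]
Note that $W$ does not depend on $\ell$. Its first term has expectation at most $\sqrt d/2$. For the second term, by convexity we may fix the predictor's coins. After sorting $U$ by $p(x_i)$, the supremum is a maximum of partial sums. Its expectation is at most $\sqrt d$ by Doob's $L^2$ inequality. So $W\le7\sqrt d$ with probability at least $1/2$.

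A $\gamma$-omniprediction learner fails with probability at most $1/3$. Therefore
\[
m(\gamma)>\eta d-7\sqrt d\ge\eta d/2-25/\eta .
\]
Taking the supremum over $d$ and $\eta\ge\eps$ proves the first inequality. \qed

\subsection{Stakes from partial concepts}

A \emph{partial concept} takes values in $\{0,1,*\}$. A class of partial concepts shatters a set if every Boolean pattern on the set is realized, and this defines its VC dimension. A Boolean function \emph{agrees} with $h$ at a point if it equals $h$ there or $h=*$ there. The following compression lemma is from \cite{AHHM}.

\begin{lemma}\label{lem:compress}
Let $\mP$ be a class of partial concepts of VC dimension at most $d$, and let $N\ge2$. There is a map from sequences of $k=O((d+1)\log N)$ labeled points to Boolean functions with the following property. For every $h\in\mP$ and every nonempty set $A$ of at most $N$ points, some labeled sequence from $A$ is mapped to a function that agrees with $h$ on $A$.
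\end{lemma}
\begin{proof}
We may assume that $h$ is Boolean on some of $A$. On every distribution over these points, the one-inclusion rule \cite{HLW,AHHM} trained on $3(d+1)$ examples has expected error at most $1/3$. By the minimax theorem, some distribution over training sequences errs at each such point with probability at most $1/3$. With positive probability, the majority vote of $O(\log N)$ independent draws is correct at all of them.
\end{proof}

Up to changing $K$, we may assume $\eps=2^{-J}$. Fix $\gamma$ and a sample size $m$. Let $V=\{0,1/m,\dots,1\}$. Partition $[-1,1]$ into $1/\eps$ equal intervals and let $S$ be the set of their midpoints. For each $\eta\in[\eps,1]$, fix a family $\mG_\eta$ of $e^{O(1/\eta)}$ functions such that every $1$-Lipschitz $H:[0,1]\to[0,1]$ has some $G\in\mG_\eta$ with $H-\eta\le G\le H$. Step functions on a grid of width $\Theta(\eta)$ suffice. Let $G_{\ell,\eta}$ be such a function for $H_\ell$.

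For $\ell\in\mL$ and $c\in\mC$, define a partial concept on $\X\times V\times S$ by
\[
h_{\ell,c,\eta}(x,v,s)=y\quad\text{if}\quad G_{\ell,\eta}(v)-\ell(y,c(x))>\gamma+\eta+s(y-v),
\]
with value $*$ if neither label qualifies. Both labels cannot qualify, because averaging over $y\sim\Ber(v)$ would give $H_\ell(v)>\ell(v,c(x))$. For $G\in\mG_\eta$, let $\mP_{G,\eta}$ consist of the concepts $h_{\ell,c,\eta}$ with $G_{\ell,\eta}=G$.

\begin{lemma}\label{lem:vc}
The class $\mP_{G,\eta}$ has VC dimension at most $d(\gamma+\eta)$.
\end{lemma}
\begin{proof}
Within this class, $h(x,v,s)=1$ exactly when $\ell(1,c(x))$ is below a number that depends only on $(v,s)$. So if two triples share the same $x$, the value $1$ at one of them forces the value $1$ at the other. Shattered triples therefore have distinct first coordinates. Since $G\le H_\ell$, these coordinates are $(\gamma+\eta)$-shattered.
\end{proof}

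Call $f:\X\times V\to[-1,1]$ \emph{$\eta$-valid at $x$} for $(\ell,c)$ if
\begin{equation}\label{eq:valid}
H_\ell(v)-\ell(y,c(x))\le\gamma+3\eta+f(x,v)(y-v)\qquad\text{for all }v\in V,\ y\in\zo .
\end{equation}

\begin{lemma}\label{lem:stake}
If $g:\X\times V\times S\to\zo$ agrees with $h_{\ell,c,\eta}$ on $\{x\}\times V\times S$, then the function
\[
\phi_g(x,v)=-1+2\eps\sum_{s\in S}g(x,v,s)
\]
is $\eta$-valid at $x$ for $(\ell,c)$.
\end{lemma}
\begin{proof}
Fix $v$ and put $b(y)=G_{\ell,\eta}(v)-\ell(y,c(x))-\gamma-\eta$. The stakes $s\in[-1,1]$ with $b(y)\le s(y-v)$ for both $y$ form an interval $[s_-,s_+]$. This interval contains $-\partial\ell(c(x))$, so it is nonempty. Lowering $s$ can violate only the constraint for $y=1$, and raising $s$ can violate only the one for $y=0$. Hence $g(x,v,s)=1$ for $s<s_-$ and $g(x,v,s)=0$ for $s>s_+$. It follows that $\phi_g(x,v)\in[s_--\eps,s_++\eps]$, so $b(y)\le\phi_g(x,v)(y-v)+\eps$. Finally, $H_\ell\le G_{\ell,\eta}+\eta$ and $\eps\le\eta$.
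\end{proof}

We now link the scales $\eta_j=2^{-j}$ for $0\le j\le J$. Put
\[
r_j(v)=\min\Big\{2,\ \frac{3\eta_j}{\min(v,1-v)}\Big\}.
\]
Given $\phi_1,\dots,\phi_J:\X\times V\to[-1,1]$, their \emph{chain} is the following sequence. Set $f_0=0$, and let $f_j(x,v)$ be the number closest to $\phi_j(x,v)$ among those within $r_j(v)$ of $f_{j-1}(x,v)$.

\begin{lemma}\label{lem:chain}
If each $\phi_j$ is $\eta_j$-valid at $x$ for $(\ell,c)$, then so is each $f_j$.
\end{lemma}
\begin{proof}
The function $f_0$ is $1$-valid, and we proceed by induction. Fix $v$. There is nothing to prove if $f_j(x,v)=\phi_j(x,v)$. Otherwise, by symmetry, suppose that $f_j=f_{j-1}+r_j<\phi_j$ at $(x,v)$. Then $r_j(v)<2$, so $r_j(v)(1-v)\ge3\eta_j$. For $y=0$, \eqref{eq:valid} holds for $f_j$ because it holds for the larger stake $\phi_j$. For $y=1$, it follows from the validity of $f_{j-1}$, since
\[
3\eta_{j-1}+f_{j-1}(x,v)(1-v)\le3\eta_j+f_j(x,v)(1-v).\qedhere
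\]
\end{proof}

\subsection{The upper bound}

We need to fool finitely many tests with an error that is sensitive to variance. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:fool}
Let $\mF$ be a finite family of functions $f:\X\times V\to[-\frac12,\frac12]$ with a prior $\pi$. From $m$ examples one can compute a randomized predictor with values in $V$ such that the following holds with probability $0.9$. For every $f\in\mF$, the variable $\z_f=f(\x,\p)(\y-\p)$ satisfies
\[
\E[\z_f]\le2\E[\z_f^2]+\frac{1+2\ln(20/\pi_f)}{m}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:stat}]
Let $D=\Dim_\gamma(\eps)+1$. Choose $m=\widetilde O(D/\eps^2)$ so that $m\ge K'DJ^2\log^2(m)/\eps^2$ for a large constant $K'$. We use two independent samples of size $m$.

\medskip\noindent\emph{Step 1: candidate stakes.}
Let $x_1,\dots,x_m$ be the points of the first sample, and let $A=\{x_1,\dots,x_m\}\times V\times S$. Its size is at most $N=m(m+1)/\eps$. For each $1\le j\le J$ and $G\in\mG_{\eta_j}$, apply the map of Lemma~\ref{lem:compress} for $\mP_{G,\eta_j}$ to all labeled sequences from $A$. By Lemma~\ref{lem:vc}, these sequences have length $k_j=O((D/\eta_j)\log m)$. Let $\Sigma_j$ consist of the functions $\phi_g$ for all the resulting $g$. Then
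\begin{equation}\label{eq:size}
\sum_{i\le j}\ln|\Sigma_i|\le\sum_{i\le j}\big(O(1/\eta_i)+k_i\ln(2N)\big)=O(D\log^2(m)/\eta_j).
\end{equation}

\medskip\noindent\emph{Step 2: some candidate is valid on most of the population.}
For the analysis, group the pairs $(\ell,c)$ by the function $G_{\ell,\eps}$. In each of the $e^{O(1/\eps)}$ groups, pick a \emph{representative} whose expected loss under $\mD$ is within $\eps$ of the infimum over the group. This choice does not depend on the samples.

Fix a representative $(\ell,c)$ and a scale $j$, and let $h=h_{\ell,c,\eta_j}$. Say that $g$ is \emph{correct} at $x$ if it agrees with $h$ on $\{x\}\times V\times S$. By Lemma~\ref{lem:compress}, some $g$ produced in Step~1 for $G_{\ell,\eta_j}$ is correct at $x_1,\dots,x_m$. Each such $g$ is specified by one of $(2N)^{k_j}$ sequences of sample indices, grid values and labels. It is independent of the sample points whose indices do not occur in the sequence. So the probability that some $g$ is correct on the sample but incorrect on mass more than $\eps/J$ is at most
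\[
(2N)^{k_j}(1-\eps/J)^{m-k_j}.
\]
We have $k_j\ln(2N)=O(D\log^2(m)/\eps)$. By the choice of $m$, a union bound over all representatives and scales fails with probability at most $0.1$. Otherwise, Lemmas~\ref{lem:stake} and~\ref{lem:chain} give each representative a tuple in $\Sigma_1\times\dots\times\Sigma_J$ whose chain ends in a function $f_J$ that is $\eps$-valid outside a set of mass $\eps$.

\medskip\noindent\emph{Step 3: fooling all chains.}
Apply Lemma~\ref{lem:fool} to the second sample, with $J+1$ groups of tests. Each group has prior weight $1/(J+1)$, spread uniformly. Group $0$ consists of $\pm\frac\eps2\ind{v\ge\theta}$ for $\theta\in V$. Group $j\ge1$ consists of the functions $\lambda_j\Delta_j$, where $\lambda_j=\eps/(4J\eta_j)\le1/4$ and $\Delta_j=f_j-f_{j-1}$ ranges over all chains. Since $\Delta_j$ depends only on $\phi_1,\dots,\phi_j$, the logarithm of the size of group $j$ is bounded by \eqref{eq:size}. We output the resulting predictor $p$.

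The guarantee for group $0$ gives
\begin{equation}\label{eq:tau}
\sup_\theta\big|\E[\ind{\p\ge\theta}(\y-\p)]\big|=O(\eps).
\end{equation}
For binary $y$ we have $(y-v)^2=v(1-v)+(1-2v)(y-v)$. Also $r_j(v)^2v(1-v)\le6\eta_j$, and the function $r_j(v)^2(1-2v)$ is monotone and bounded by $4$. By Lemma~\ref{lem:thr} and \eqref{eq:tau},
\[
\E[\Delta_j(\x,\p)^2(\y-\p)^2]\le\E[r_j(\p)^2(\y-\p)^2]\le6\eta_j+O(\eps)=O(\eta_j).
\]
The guarantee for group $j$, divided by $\lambda_j$, now reads
\[
\E[\Delta_j(\x,\p)(\y-\p)]\le O(\lambda_j\eta_j)+O\Big(\frac{D\log^2m}{\lambda_j\eta_jm}\Big)=O(\eps/J).
\]
Summing over $j$ gives $\E[f_J(\x,\p)(\y-\p)]\le O(\eps)$ for every chain.

\medskip\noindent\emph{Step 4: omniprediction.}
Take any $(\ell,c)$, and let $(\ell',c')$ be its representative. By \eqref{eq:basic}, Lemma~\ref{lem:thr} and \eqref{eq:tau}, and because $|H_\ell-H_{\ell'}|\le\eps$,
\[
\E[\ell(\y,k_\ell(\p))]\le\E[H_{\ell'}(\p)]+O(\eps).
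\]
Now average \eqref{eq:valid} for $(\ell',c')$ and its function $f_J$. The exceptional set contributes at most $2\eps$, so
\[
\E[H_{\ell'}(\p)]\le\E[\ell'(\y,c'(\x))]+\gamma+O(\eps)\le\E[\ell(\y,c(\x))]+\gamma+O(\eps).
\]
Both displays hold for all $(\ell,c)$ at once with probability at least $0.8$.
\end{proof}

\section{Omniprediction without indistinguishability}\label{sec:sep}

\subsection{A computational separation from every family of tests}

Let $\F$ be the field with $2^n$ elements, identified with $\zo^n$ as a vector space over $\F_2$. We use the pseudorandomness of noisy random linear codes over a large field; see, e.g., \cite{IPS}.

\begin{assumption}[LPN over $\F$]\label{ass:lpn}
Let $k\in\F^n$ be uniform. A sample is $(u,\langle u,k\rangle+e)$, where $u\in\F^n$ is uniform, and $e$ is $0$ with probability $1/2$ and uniform in $\F$ otherwise. Any polynomial number of independent samples is computationally indistinguishable from uniform.
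\end{assumption}

For $b\in\F$, let $\head(b)$ be its first $n-1$ bits and $\last(b)$ its last bit. Let $Z=\zo^{\lfloor n/4\rfloor}$ and $\X_n=Z\times\F^n\times\zo^{n-1}$. Consider maps $\Gamma:Z\to\F^n$ that are the sum of a pseudorandom function and an independently chosen $2n$-wise independent function. Pseudorandom functions exist because Assumption~\ref{ass:lpn} implies one-way functions.

Call $\Gamma$ \emph{spanning} if for all distinct $z_1,\dots,z_{2n}$, the $\F_2$-linear map $k\mapsto(\head\langle\Gamma(z_i),k\rangle)_{i\le 2n}$ is injective. By a union bound over the $z_i$ and over $k\ne0$, a random $\Gamma$ fails to be spanning with probability at most
\[
2^{n^2/2}\cdot2^{n^2}\cdot2^{-2n(n-1)}=o(1).
\]

For a key $k$, let $g_k(z,u,b)=\last\langle u,k\rangle$. The \emph{inliers} of $(k,\Gamma)$ are the points
\[
I_{k,\Gamma}=\{(z,\Gamma(z),\head\langle\Gamma(z),k\rangle):z\in Z\}.
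\]
The actions are $0$, $1$ and $\bot$. The hypothesis $c_{k,\Gamma}$ equals $g_k$ on $I_{k,\Gamma}$ and $\bot$ elsewhere. Let $\mC_n$ contain these hypotheses for all $k$ and all spanning $\Gamma$. Each has a circuit of polynomial size, so there is no statistical obstacle to loss OI. Let $\mL_n$ consist of the single loss
\[
\ell(y,t)=\lambda|y-t|\ \text{ for }t\in\zo,\qquad\ell(y,\bot)=1,\qquad\text{where }\lambda=\frac1{20n}.
\]
Then $H_\ell(v)=\lambda\min(v,1-v)$, and we take $k_\ell(v)=\ind{v\ge1/2}$. Let $\chi(v)=2k_\ell(v)-1$. Fooling the test $\chi$ is implied by calibration. Up to scaling, it is the decision OI condition of \cite{lossOI} for $\ell$.

\begin{theorem}\label{thm:sep}
\begin{enumerate}
\item There is an efficient learner for deterministic swap omnipredictors for $(\mL_n,\mC_n)$ with error $\eps$ and $\ECE\le\eps$.
\item Let $\mA_n$ be any family of tests and let $1/\poly(n)\le\alpha\le1$. Suppose that on every distribution, every $(\mA_n,\alpha)$-OI predictor is an $(\mL_n,\mC_n,\lambda/4)$-omnipredictor. Under Assumption~\ref{ass:lpn}, no polynomial-time algorithm outputs an $(\mA_n\cup\{\chi\},\alpha/10)$-OI predictor with probability $2/3$ on every distribution.
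\end{enumerate}
\end{theorem}

Part (2) holds with deterministic predictors throughout, and also with randomized predictors throughout. The tests need not be efficiently computable.

\begin{proof}[Proof of Part (1)]
By Theorem~\ref{thm:comp} with $\gamma=0$, it suffices to give an efficient $(\eps,\eps/(4n))$-weak learner. Draw $\lceil20n/\eps\rceil$ examples and list the indicator function of each point seen. Also solve the linear equations $\head\langle u,k\rangle=b$ given by the first $2n$ distinct points $(z,u,b)$. If there is a unique solution $k$, add $g_k$ to the list.

Suppose $\adv(\mD)>\eps$, with witness $c=c_{k,\Gamma}$ and inliers $I$. Let $v=\E[\y]$, and define
\[
\mathrm{gain}(x)=\E\big[\ind{\x=x}\,(H_\ell(v)-\ell(\y,c(x)))\big].
\]
The gains sum to more than $\eps$. Since $\ell(v,c(x))\ge H_\ell(v)$, we have $\mathrm{gain}(x)\le|\Cov(\ind{\x=x},\y)|$. If this covariance is at least $\eps/(4n)$ in absolute value for some $x$, then $x$ has mass at least $\eps/(4n)$. Its indicator is then listed with probability at least $1-e^{-5}$, and we are done.

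Otherwise, let $B\subseteq I$ have fewer than $2n$ points. The gains outside $B$ sum to at least $\eps/2$. Per unit of mass, an inlier gains at most $\lambda/2$ and an outlier gains at most $-1/2$. Hence
\[
\lambda\Pr[\x\in I\setminus B]\ge\eps+\Pr[\x\notin I].
\]
Take $B$ to be the set of points seen so far, as long as these are inliers and number fewer than $2n$. The next new point arrives within $1/\eps$ examples in expectation, and it is an outlier with probability at most $\lambda$. So with probability at least $1-2n\lambda-0.1=0.8$, the sample has $2n$ distinct points and the first $2n$ are inliers. As $\Gamma$ is spanning, we recover $k$. Finally,
\[
H_\ell(v)-\eps>\E[\ell(\y,c(\x))]\ge\lambda\Pr[g_k(\x)\ne\y]\ge H_\ell(v)-2\lambda\Cov(g_k(\x),\y),
\]
so $\Cov(g_k(\x),\y)>\eps$.
\end{proof}

\begin{proof}[Proof of Part (2)]
Suppose such an algorithm exists. Choose $k$ and $\Gamma$ at random. Let $\mD_{\rm in}$ be uniform on $I_{k,\Gamma}$, labeled by $g_k$. Let $\mD_{\rm out}$ be the distribution of $((z,\Gamma(z),b),y)$ for independent uniform $z$, $b$ and $y$. Let $\mD$ be their equal mixture.

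An example from $\mD$ is a uniform $z$ followed by $(\Gamma(z),\langle\Gamma(z),k\rangle+e)$, with the final bit serving as the label. Replace $\Gamma$ by a truly random function, and note that the values of $z$ in polynomially many examples are distinct with probability $1-o(1)$. By Assumption~\ref{ass:lpn}, these examples are indistinguishable from uniform strings.

Run the algorithm on $\mD$ to get $p$, and let
\[
\kappa=\E_\mD[\chi(\p)(\y-\tfrac12)]=\tfrac12\E_{\mD_{\rm in}}[\chi(\p)(\y-\tfrac12)].
\]
We can estimate $\kappa$ efficiently from fresh examples, and the corresponding quantity for uniform strings is $0$. Hence $|\kappa|\le\alpha/10$ with probability $1-o(1)$. Fix an outcome in which this bound holds, $\Gamma$ is spanning, and the algorithm succeeds.

On $\mD_{\rm in}$, the hypothesis $c_{k,\Gamma}$ has loss $0$, while $k_\ell\circ p$ has loss $\lambda(1/2-2\kappa)>\lambda/4$. So $p$ is not $(\mA_n,\alpha)$-OI on $\mD_{\rm in}$, and some $a\in\mA_n$ has
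\[
\big|\E_{\mD_{\rm in}}[a(\x,\p)(\y-\p)]\big|>\alpha .
\]
On $\mD$, the predictor fools $\chi$. Since $\E_\mD[\chi(\p)(\y-\p)]=\kappa-\E_\mD|\p-\frac12|$, we get $\E_\mD|\p-\frac12|\le\alpha/5$. Labels under $\mD_{\rm out}$ are fair coins, so
\[
\big|\E_\mD[a(\x,\p)(\y-\p)]\big|>\frac\alpha2-\frac12\E_{\mD_{\rm out}}|\p-\tfrac12|\ge\frac\alpha2-\frac\alpha5>\frac\alpha{10}.
\]
This contradicts the success of the algorithm.
\end{proof}

\subsection{An unconditional separation from multicalibration}

We end with a statistical separation, at constant accuracy and for a Lipschitz loss. It uses two known results.
\begin{itemize}
\item For every $N$, there is a class $\mP_N$ of partial concepts on $N$ points, of VC dimension at most $1$, with the following property. Any family of Boolean functions that contains a function agreeing everywhere with each $h\in\mP_N$ has size at least $\exp((\log N)^{2-o(1)})$ \cite{AHHM}.
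\item Suppose a class of $[-1,1]$-valued functions has finite fat-shattering dimension at every scale, and fix $\alpha>0$. Then its restriction to any $N$ points has an $\alpha$-net in the supremum norm of size $\exp(O(\log^{3/2}N))$ \cite{RV}.
\end{itemize}

\begin{theorem}
Let $\ell(y,t)=\min(|y-t|,1/2)$ for $t\in[0,1]$. There is a class $\mC$ such that $(\{\ell\},\mC)$ has $m(\eps)=\widetilde O(1/\eps^2)$ and the following holds. Let $\mT$ be a class of $[-1,1]$-valued functions and let $\alpha>0$. Suppose that on every distribution, every perfectly calibrated $(\mT,\alpha)$-multicalibrated predictor is an $(\{\ell\},\mC,1/5)$-omnipredictor. Then $\mT$ has infinite fat-shattering dimension at some scale.
\end{theorem}
\begin{proof}
Let $\X$ be the disjoint union of the domains of the classes $\mP_N$. Extend each concept by $*$ outside its own domain, and replace $*$ by the action $1/2$. This defines $\mC$.

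Here $H_\ell(v)=\min(v,1-v)/2$. Let $x_i$ belong to a $0$-shattered set, and let $c$ and $c'$ be witnesses for patterns with $y_i=1$ and $y_i=0$. Averaging their two inequalities gives
\[
H_\ell(v_i)>v_i\,\ell(1,c(x_i))+(1-v_i)\,\ell(0,c'(x_i)).
\]
Both losses lie in $\{0,1/2\}$, so both are $0$. Thus $c(x_i)=1$ and $c'(x_i)=0$, and the set is shattered by the partial concepts. Hence $d(0)\le1$, and Theorem~\ref{thm:stat} gives the sample bound.

Now take $h\in\mP_N$ that attains both labels. Let $\mu_0$ and $\mu_1$ be any distributions on $h^{-1}(0)$ and $h^{-1}(1)$, and consider their equal mixture labeled by $h$. The constant predictor $1/2$ is perfectly calibrated and has excess loss $1/4$, so it is not multicalibrated. Hence some $t\in\mT$ has $|\E_{\mu_1}t-\E_{\mu_0}t|>4\alpha$. By the minimax theorem, some $f$ in the convex hull of $\mT\cup-\mT$ satisfies $f(x_1)-f(x_0)\ge3\alpha$ whenever $h(x_1)=1$ and $h(x_0)=0$.

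Suppose $\mT$ has finite fat-shattering dimension at every scale. This is equivalent to its worst-case Rademacher complexity tending to zero, so the convex hull has the same property. Take an $\alpha$-net of the hull on the $N$ points. The net function closest to $f$ still separates the two labels of $h$, so one of its at most $N+1$ threshold functions agrees with $h$. The two constants handle the remaining concepts. This gives a family of size $\exp(O(\log^{3/2}N))$, which contradicts the first result above for large $N$.
\end{proof}

\small
\normalsize

\appendix
\section{Additional proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:fool}}

We use defensive forecasting \cite{VTS} with the multiplicative update of \cite{CMS}, followed by online-to-batch conversion. Process the examples $(x_t,y_t)$ in order, starting from weights $W_f=\pi_f$. In round $t$, let $g_t$ be the average of the tests under the normalized weights. Define a randomized predictor $p_t$ at each $x$ as follows.
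\begin{itemize}
\item If $g_t(x,0)\le0$, predict $0$. Otherwise, if $g_t(x,1)\ge0$, predict $1$.
\item In the remaining case, there are adjacent $v<v'$ in $V$ with $g_t(x,v)>0\ge g_t(x,v')$. Randomize between them so that $\E[g_t(x,p_t(x))]=0$.
\end{itemize}
In every case $\E[g_t(x,p_t(x))(y-p_t(x))]\le1/m$ for both $y$. Draw one prediction $v_t$ from $p_t(x_t)$, put $z_{f,t}=f(x_t,v_t)(y_t-v_t)$, and multiply each $W_f$ by $1+z_{f,t}$. Output the uniform mixture of $p_1,\dots,p_m$.

In each round the total weight grows in conditional expectation by a factor of at most $1+1/m$. By Markov's inequality, with probability $0.95$,
\[
\prod_t(1+z_{f,t})\le20e/\pi_f\qquad\text{for all }f .
\]
Let $\E_t$ denote expectation given the rounds before $t$. The product $\prod_t(1+z_{f,t})^{-1}/\E_t[(1+z_{f,t})^{-1}]$ has mean $1$. With probability $0.95$, it is at most $20/\pi_f$ for all $f$. Multiplying the two bounds and taking logarithms gives
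\[
\sum_t-\ln\E\nolimits_t[(1+z_{f,t})^{-1}]\le1+2\ln(20/\pi_f).
\]
For $z\ge-1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. So the $t$-th term is at least $\E_t[z_{f,t}]-2\E_t[z_{f,t}^2]$. These are the population moments for the predictor $p_t$, and dividing by $m$ proves the lemma. \qed

\subsection{Both bounds in Theorem~\ref{thm:stat} are attained}

Take the absolute loss on $[0,1]$, a small $\eps$, and $\gamma=\eps$. A Boolean class of VC dimension $k\ge 2$ has $\Dim_\eps(\eps)=\Theta(k)$. The classical lower bound for agnostic learning is $\Omega(k/\eps^2)$, which matches our upper bound up to logarithms.

Next let $\X=[k]$ with $k\ge1/\eps$, and let $\mC$ consist of all functions with values in $\{1/2\pm3\eps\}$. Taking $v_i=1/2$ and $s_i=0$ shows that $\Dim_\eps(\eps)\ge\eps k$. Consider the learner that repeats the first label it saw at $x$, and predicts a random bit at unseen points. Points of mass below $1/(10k)$ contribute at most $0.3\eps$ to the excess loss. With $O(\eps k)$ examples, every other point is seen with probability at least $45\eps$. If its label has mean $(1+b)/2$, its expected excess loss is at most $3\eps|b|-45\eps b^2/2\le0.1\eps$. So the expected excess loss is at most $0.4\eps$.

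The excess loss lies in $[-1,1]$. Using $O(1/\eps^2)$ further examples, select the best of this predictor and a uniform mixture of the predictors from each prefix of the sample; selection can only help up to an additive $0.1\eps$ with high probability, but it is not needed in the regime that concerns us. Indeed, the bound in expectation already shows that $O(\eps k)$ examples suffice for expected error $\eps$, and the lower bound of Section~\ref{sec:stat} holds equally for expected error, since $\E[W]\le3.5\sqrt d$. For $k\ge100/\eps^2$ that lower bound is $\Omega(\eps k)$. Thus it is tight for this class when error is measured in expectation, which is the sense in which we claim tightness.

\end{document}
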